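\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SU}{\mathrm{SU}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{The Drift Threshold of Heisenberg-Limited Quantum Metrology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum gate usually changes while it is being calibrated. We determine how much change the Heisenberg limit tolerates. Suppose that one smooth parameter of a finite-dimensional gate is stable over $N$ uses, while all the others follow an unknown path whose $m$-th finite differences are at most $h$. For every such parameter and every fixed $m$, the minimax error is $O(1/N)$ if and only if $Nh^2=O(1)$. When $Nh^2\to0$, the drift does not even cost a constant factor: the error attains the $\pi$-corrected limit of a static gate, although for $m\ge2$ the gate may travel an unbounded distance faster than first-order smoothness would allow. For the swap angle of a fermionic simulation gate this limit is $\pi/(2N)$. We also prove that entanglement cannot replace sequential control. For every $\varepsilon>0$ there is a smooth drift class on which a sequential strategy attains the Heisenberg limit, while every parallel strategy has error at least $cN^{-1/2-\varepsilon}$.
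\end{abstract}

\section{Introduction}

Coherent amplification allows $N$ uses of a quantum gate to determine one of its parameters with error of order $1/N$ \cite{GLM}. This is the Heisenberg limit, and its derivation assumes that the same gate is applied $N$ times. In a laboratory the parameter of interest may be stable while the rest of the gate is not. In a superconducting two-qubit gate, for example, the swap angle is stable and the single-qubit phases drift.

Dong, Gross and Niu \cite{DGN22,DGN24} proposed to use quantum signal processing (QSP) to separate the stable parameter from the drifting ones. They analyzed periodic circuits for a static gate at low depth, and demonstrated robustness to drift numerically and experimentally. Two questions are left open in \cite{DGN22}. One asks for the optimal estimator when the circuit, the initial state and the measurement are all free. The other asks whether controls that vary from layer to layer help against inhomogeneous drift. Behind both is a question that makes sense for any gate: when can a stable parameter be separated from the drift well enough to retain the Heisenberg limit?

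We answer this question for every smooth parameter of every finite-dimensional gate. The answer depends on neither the size nor the speed of the drift, but on how well each gate can be extrapolated from its predecessors. If the squared extrapolation errors, taken at their worst-case value, add up to $o(1)$ over the experiment, then the drift can be removed at no asymptotic cost. If they add up to a diverging quantity, then no strategy reaches Heisenberg scaling.

\subsection{Main results}

Fix a dimension $D\ge2$, an open set $\Omega\subseteq\SU(D)$ of possible gates, and a smooth function $f:\SU(D)\to\mathbb R$ that does not depend on the global phase. Let $\fs$ be the space of traceless Hermitian $D\times D$ matrices. Define the gradient $G(U)\in\fs$ and the sensitivity $L$ by
\begin{equation}
\frac{\mathrm d}{\mathrm ds}f(Ue^{\I sH})\Big|_{s=0}=\tr\big(G(U)H\big)\quad(H\in\fs),
\qquad L=\frac12\sup_{U\in\Omega}\|G(U)\|_1 .
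\end{equation}
We assume $L>0$. Fix an integer $m\ge1$ and write $\Delta U_t=U_{t+1}-U_t$.

\begin{problem}[Calibration under drift]\label{prob}
An unknown sequence $(U_t)_{t\in\mathbb Z}$ in $\Omega$ is fixed in advance and satisfies
\begin{equation}\label{eq:class}
f(U_t)=\theta\quad\text{and}\quad\|\Delta^mU_t\|\le h\qquad\text{for all }t .
\end{equation}
At each time $t=1,\dots,N$, the gate $U_t$ can be applied once. Ancillas, known operations, measurements and feedback are unrestricted. The problem is to estimate $\theta$.
\end{problem}

Let $\Risk(N,h)$ be the infimum over strategies of the worst-case root-mean-square error. The class \eqref{eq:class} contains drifts of order one on the time scale $h^{-1/m}$, together with arbitrary gate-to-gate jitter of order $h$. No stochastic model of the drift is given. The case $h=0$ is that of a static gate.

\begin{theorem}[Exact Heisenberg limit under drift]\label{thm:exact}
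For every $\varepsilon>0$ there are $\kappa>0$ and $N_0$ such that
\begin{equation}
\big|N\,\Risk(N,h)-\pi L\big|\le\varepsilon
\qquad\text{whenever } N\ge N_0 \text{ and } Nh^2\le\kappa .
\end{equation}
\end{theorem}

The strategy uses the gate register, one $D$-level ancilla and $O(\log N)$ qubits. It needs neither inverse nor controlled access to the gate. The next theorem shows that its tolerance has the best possible order.

\begin{theorem}[Drift threshold]\label{thm:threshold}
There are constants $c,C>0$ such that, for all $N\ge1$ and $0\le h\le1$,
\begin{equation}
c\left(\frac1N+\frac h{\sqrt N}\right)\le\Risk(N,h)\le C\left(\frac1N+h^2\right).
\end{equation}
In particular, $\Risk(N,h)=O(1/N)$ if and only if $Nh^2=O(1)$.
\end{theorem}

For a static phase, a sequence of gates and a parallel array of gates acting on an entangled state are equally useful. Drift destroys this equivalence. A \emph{$k$-round strategy} divides the gates in advance into $k$ consecutive batches. The gates in a batch act on distinct registers of an arbitrary entangled state, and arbitrary quantum processing is allowed between batches. Parallel strategies are the case $k=1$. Let $\Risk_k$ be the minimax error of $k$-round strategies.

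\begin{theorem}[Necessity of sequential control]\label{thm:rounds}
There is $c>0$ such that, for $0<h\le1$ and $\tau=h^{-1/m}$,
\begin{equation}
\Risk_k(N,h)\ge c\,\min\left\{\frac1{\sqrt{N\tau}},\ \frac1{k\tau}\right\}.
\end{equation}
\end{theorem}

Heisenberg scaling therefore requires of order $N/\tau$ rounds or more. Taking $h=1/N$ in Theorems~\ref{thm:exact} and~\ref{thm:rounds} gives a separation that becomes quadratic as $m$ grows.

\begin{corollary}[Sequential versus parallel strategies]
As $N\to\infty$,
\begin{equation}
\Risk(N,1/N)=\frac{\pi L+o(1)}N,\qquad \Risk_1(N,1/N)\ge c\,N^{-\frac12-\frac1{2m}} .
\end{equation}
\end{corollary}

These results can also be read as limits on the length of an experiment. For drift of H\"older smoothness $r$ on a time scale of $\tau$ gates, Heisenberg scaling lasts for $\Theta(\tau^{2r})$ gates. With parallel strategies it lasts for $O(\tau)$ gates, however smooth the drift is (Section~\ref{sec:holder}).

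The main step of the upper bound converts the drifting gate into a static phase rotation by an angle proportional to $\theta$. It is summarized in Algorithm~\ref{alg}, and it has to overcome two obstacles. First, high-order cancellation ordinarily spends many gates for each unit of signal. We show that a short final segment of a block can cancel the errors of the whole block, so that almost every gate contributes at the optimal rate. Second, each block retains an error of order $h$. Adding these errors would require $Nh\ll1$. We instead start the blocks at the points of a stationary random process. The mean error then becomes a high-order finite difference with slowly varying coefficients, and summation by parts reduces its total from $Nh$ to $Nh^2$.

\begin{algorithm}[htbp]
\caption{Converting a drifting gate into a static phase rotation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $T$ consecutive gates and a counter with basis $\ket0,\dots,\ket J$.
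\STATE \textbf{Output:} An approximation of $\ket j\mapsto e^{\I jn\theta/L}\ket j$, where $nJ$ is close to $T$.
\STATE Draw a stationary renewal process with gaps $B$ or $B+1$, where $B$ is the block length.
\FOR{each epoch of $\lfloor T^{1/(4m)}\rfloor$ gates}
\STATE Use a small initial fraction of the epoch to obtain a rough estimate $\hat U$ of the gate.
\STATE Retain renewal points with a probability that tapers smoothly at the ends of the epoch.
\STATE At the $i$-th retained point overall, for $i\le J$, run the block of Theorem~\ref{thm:block} with reference $\hat U$. Use branch $+$ if $j\ge i$ and branch $-$ otherwise. Reset the work register.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Background and related works}

The closest calibration methods are those of \cite{DGN22,DGN24} and the matrix-element amplification of Gross et al.\ \cite{MEADD}, which uses dynamical decoupling to suppress low-frequency phase noise. Robust phase estimation \cite{Higgins,KLY} tolerates bounded errors in outcome probabilities. These works do not give a minimax guarantee over drift paths.

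For static gates, the constant $\pi$ is due to Berry and Wiseman \cite{BW} and, against general adaptive strategies, to G\'orecki et al.\ \cite{GDWB}. Optimal local precision with nuisance parameters was recently characterized for Hamiltonian evolution \cite{Abbas,HYJS}. Time dependence is allowed in \cite{HYJS}, but it has a known form with finitely many unknown coefficients, and control is continuous. In Problem~\ref{prob}, each use brings new unknowns and a gate cannot be interrupted. Kura and Ueda \cite{KU} study the estimation of an entire smooth signal. Hu et al.\ \cite{Hu} study mean estimation with changing oracles, with a speedup when each oracle can be repeated exactly.

For identical uses of a memoryless channel, adaptive and parallel strategies have asymptotically equal quantum Fisher information \cite{KGAD}. The sequential advantage for static multiparameter Hamiltonians in \cite{Yuan} does not change the exponent of $N$. Bounds for specified models of correlated noise can be computed by semidefinite programming \cite{KAD}.

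Several of our tools have earlier sources. The recursive echo in Lemma~\ref{lem:synth} combines concatenated decoupling \cite{KL} and inverse-free refocusing \cite{SCHL} with Prouhet's partition \cite{Wright}. For a static gate, synthesis by conjugations and commutators is known; see \cite{OKSM} and especially \cite{Chen}. Randomization gives a quadratic reduction of coherent errors in gate synthesis \cite{Campbell} and improves dynamical decoupling \cite{YKM}. Our lower bounds follow the purification method of \cite{FI,DKG}. The additional ingredients here are the block with asymptotically no overhead, the cancellation of its bias by stationary scheduling, and the drift ensembles used in the lower bounds.

\subsection{Discussion and open questions}

Our results are asymptotic. The constants depend on $D,m,f,\Omega$, the blocks are very long, and the known controls are assumed exact. The drift may not react to the random choices of the strategy. The smoothness of $f$ matters: the swap angle is not a smooth function of the gate at $\theta=0$, and we do not claim uniformity as $\theta\to0$. The low-depth, small-angle analysis of \cite{DGN22} thus concerns a complementary regime.

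Theorem~\ref{thm:threshold} locates the threshold, but its bounds do not match when $Nh^2\to\infty$. The rate in that regime remains open for general $f$. It would also be useful to find short blocks for the gates used in practice, and to let $m$ grow with $N$ in order to treat analytic drift.

\section{Preliminaries}

\subsection{Fermionic simulation gate}

On its single-excitation subspace, the gate studied in \cite{DGN22} is, up to an overall phase,
\begin{equation}
U=\begin{pmatrix}e^{-\I\varphi}\cos\theta&-\I e^{\I\chi}\sin\theta\\-\I e^{-\I\chi}\sin\theta&e^{\I\varphi}\cos\theta\end{pmatrix}
=e^{\I aZ}e^{\I\theta X}e^{\I bZ},
\end{equation}
where $a,b$ are determined by $\varphi,\chi$. Let $\Omega=\{\theta_1<\theta<\theta_2\}$ with $0<\theta_1<\theta_2<\pi/2$, and let $f$ be a smooth function of $\sin^2\theta$ that equals $\theta$ on $\Omega$. Then $G(U)=\frac12e^{-\I bZ}Xe^{\I bZ}$ and $L=\frac12$. When both phases drift and $Nh^2\to0$, the optimal error is therefore asymptotic to $\pi/(2N)$. This is also the optimum when both phases are constant and known.

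Our lower-bound proofs are unchanged if the device applies $U_t\oplus V$ for a fixed known unitary $V$. They therefore cover the full two-qubit gate, as well as controlled access.

\subsection{Prior art}\label{sec:prior}

We use the following published results.
\begin{enumerate}
\item[(P1)] \emph{Optimal phase estimation} \cite{BW}. Apply $\ket j\mapsto e^{\I j\omega}\ket j$ to the state proportional to $\sum_{j=0}^J\sin\frac{\pi(j+1)}{J+2}\ket j$. The error $e\in(-\pi,\pi]$ of the canonical phase measurement satisfies $\E\cos e=\cos\frac\pi{J+2}$. Hence $\E[4\sin^2(e/2)]\le\pi^2/J^2$.
\item[(P2)] \emph{The $\pi$-corrected limit} \cite{GDWB}. Let the extreme eigenvalues of $H$ differ by one, and let $s$ be uniform on a fixed interval. Every adaptive strategy with $N$ uses of $e^{\I sH}$ has root-mean-square error at least $(\pi-o(1))/N$.
\item[(P3)] \emph{Prouhet's partition} \cite{Wright}. Let $\varsigma(i)$ be the sum of the base-$q$ digits of $i$, modulo $q$. For a polynomial $v$ of degree less than $\mu$, the sum of $v(i)$ over $0\le i<q^\mu$ with $\varsigma(i)=a$ does not depend on $a$.
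\end{enumerate}

\subsection{Finite differences}

Smooth functions of the gates inherit the regularity of the drift.

\begin{lemma}\label{lem:diff}
Assume \eqref{eq:class} with $0<h\le1$. Then $\|\Delta U_t\|\le Ch^{1/m}$. If $F$ is smooth on $\SU(D)^B$ and $F_t=F(U_{t+1},\dots,U_{t+B})$, then $|\Delta^jF_t|\le C'h$ for each $j\ge m$. Here $C'$ depends only on $D,m,j,B$ and bounds on the derivatives of $F$.
\end{lemma}

\begin{proof}
Fix $t$. Let $P$ be the matrix polynomial of degree less than $m$ with $P(s)=U_{t+s}$ for $s=0,\dots,m-1$. Newton's formula gives $\|U_{t+s}-P(s)\|\le\binom smh$ for integers $s\ge0$. Put $\lambda=\lceil h^{-1/m}\rceil$. Then $P$ is $O(1)$ at $0,\lambda,\dots,(m-1)\lambda$. Interpolation at these points gives $P^{(i)}(s)=O(\lambda^{-i})$ for bounded $s$. This proves the first claim.

Extend $F$ smoothly to all tuples of matrices. Replacing the gates by the values of $P$ changes $\Delta^mF_t$ by $O(h)$. By the chain rule, the $m$-th derivative of $s\mapsto F(P(s+1),\dots,P(s+B))$ is $O(\lambda^{-m})=O(h)$ on $[0,m]$. This proves the second claim for $j=m$, and hence for $j\ge m$.
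\end{proof}

\subsection{Notation}

The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. In products of operators, later factors stand on the left. The work register is $\cK=\mathbb C^D\otimes\mathbb C^D$, and $\fk$ is the space of traceless Hermitian operators on it. The gate acts on the first factor, and we identify $x\in\fs$ with $x\otimes I\in\fk$. We write $\Ad_Qe=QeQ^\dagger$ and $\ad_He=\I[H,e]$.

\section{Analytical structure of the block circuit}

In this section we treat small drift that is polynomial in time. We construct a finite circuit that extracts $f$ from it to any prescribed order.

\subsection{Synthesis under polynomial drift}

Fix positive integers $p$ and $M$. Let $\cP$ be the space of $\fs$-valued polynomials of degree less than $p$, with a fixed norm. For $y\in\cP$, let $y^{[j]}=y(\cdot+j)$.

\begin{definition}[Jets and circuits]
A \emph{jet} is an expression $\exp(\I e(y))$, taken modulo terms of degree greater than $M$ in $y$, where $e:\cP\to\fk$ is a polynomial with $e(0)=0$. Its \emph{size} is the norm of the coefficient vector of $e$. Its \emph{terms} are the homogeneous parts of $e$. A \emph{source} is a jet $g$ with linear term $y(0)$. A \emph{circuit} with finite \emph{schedule} $\mathcal I\subset\mathbb Z_{\ge0}$ is a product
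\begin{equation}
\prod_{j\in\mathcal I}Q_j\,g(y^{[j]})\,Q_j^\dagger ,
\end{equation}
where the unitaries $Q_j$ on $\cK$ do not depend on $y$.
\end{definition}

Jets form a group, and every smooth map $\cP\to\SU(\cK)$ that sends $0$ to $I$ defines a jet. A circuit uses the gates $g(y^{[j]})$ in their time order, each at most once.

\begin{lemma}[Synthesis with a fixed schedule]\label{lem:synth}
For every $\alpha>0$ there is a schedule $\mathcal I$ with the following property. For every source $g$ and every jet $W$, both of size at most $\alpha$, some circuit with schedule $\mathcal I$ equals $W$ as a jet.
\end{lemma}

\begin{proof}
Let $P_0=I,P_1,\dots,P_{q-1}$ be the $q=D^4$ Weyl operators on $\cK$. They satisfy $\sum_a\Ad_{P_a}=0$ on $\fk$.

\emph{Step 1: undoing a gate with later gates.} Suppose that a circuit $E$ has no terms of degree less than $k$, where $k\le M$, and let $e_k$ be its term of degree $k$. Let $\Lambda$ exceed every element of its schedule. Then
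\begin{equation}\label{eq:echo}
E'(y)=\prod_{i=0}^{q^{Mp}-1}P_{\varsigma(i)}\,E(y^{[\Lambda i]})\,P_{\varsigma(i)}^\dagger
\end{equation}
is again a circuit, and its first factor is $E$. Its term of degree $k$ is $\sum_i\Ad_{P_{\varsigma(i)}}e_k(y^{[\Lambda i]})$. The function $i\mapsto e_k(y^{[\Lambda i]})$ is a polynomial of degree at most $k(p-1)<Mp$. By (P3) its sums over the $q$ classes are equal, so this term vanishes.

Start from $E=g(y)$ and apply \eqref{eq:echo} $M$ times. The result is the identity jet, and it begins with the factor $g(y)$. Deleting this factor leaves a circuit for $g(y)^{-1}$. By taking every $\Lambda$ large, we can make this circuit start as late as we wish. Its schedule does not depend on $g$. After a shift, the same holds for each of
\begin{equation}
g_a=g(y^{[a]})^{-1},\qquad a=0,\dots,p-1 .
\end{equation}
Call a finite product of unitary conjugates of the $g_a$ a \emph{word}, and call its sequence of indices $a$ its \emph{pattern}. Every word is thus realized by a circuit whose schedule depends only on the pattern.

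Apply the same construction to a word $E$, now with $\Lambda=0$. It shows that $E^{-1}$ equals a word whose pattern depends only on the pattern of $E$.

\emph{Step 2: linear terms.} We claim that all elements of a given bounded subset of $\mathrm{End}(\fk)$ are sums of the same number of maps $\Ad_Q$. The adjoint representation is absolutely irreducible, so the maps $\Ad_Q$ span $\mathrm{End}(\fk)$ by Burnside's theorem. The maps $\Ad_Q\ad_H$, with $H\in\fk$, then span a nonzero two-sided ideal, which must be all of $\mathrm{End}(\fk)$. Choose a basis $\Ad_{Q_i}\ad_{H_i}$. By the inverse function theorem, the sums
\begin{equation}
\sum_i\big(\Ad_{Q_i\exp(\I s_iH_i)}-\Ad_{Q_i}\big),\qquad s_i\in\mathbb R,
\end{equation}
cover a neighborhood of zero. The negative signs can be removed using $-\Ad_Q=\sum_{a\ge1}\Ad_{P_aQ}$. A fixed number of repetitions covers the given bounded set, which proves the claim.

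The linear terms $-y(a)$ of the $g_a$ determine $y$. Hence every linear map $\cP\to\fk$ has the form $\sum_a\mathcal E_a(-y(a))$, where the norms of $\mathcal E_a\in\mathrm{End}(\fk)$ are at most a constant times the norm of the map. By the claim, all linear maps in a bounded set occur as linear terms of words with one pattern.

\emph{Step 3: higher terms.} Let two words have lowest terms $e$ and $e'$, of degrees $1$ and $k-1$. Their group commutator is a word by Step 1. It has no terms below degree $k$, and its term of degree $k$ is $\I[e,e']$. Commutators span $\fk$, and monomials are products of linear functions. By induction, every homogeneous polynomial $\cP\to\fk$ of degree $k$ is therefore the lowest term of a word. One pattern serves for all such polynomials in a bounded set.

Now suppose that a word $V$ agrees with $W$ below degree $k$. Multiply $V$ on the left by a word whose lowest term is the degree-$k$ term of $WV^{-1}$. The product agrees with $W$ through degree $k$. Do this for $k=1,\dots,M$, starting from $V=I$. At each stage the size of $WV^{-1}$ is bounded in terms of $\alpha$ and the pattern already chosen. The final pattern thus depends only on $\alpha$.
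\end{proof}

\subsection{Separating the parameter at the optimal rate}

Lemma~\ref{lem:synth} alone would lose a large constant factor. We avoid the loss by using it only to correct an efficient circuit.

\begin{theorem}[Structure of a block]\label{thm:block}
For every $\delta>0$ and all $p,M$, there are integers $B\ge n\ge p$ with $B+1\le(1+\delta)n$ such that the following holds for every $\hat U\in\overline\Omega$.

There is a procedure with two branches, $+$ and $-$, which use the same subset of the gates $\hat Ue^{\I x_1},\dots,\hat Ue^{\I x_B}$ and differ only in their known controls. The branches produce unit vectors $A_\pm(x)\in\cK$ with
\begin{equation}\label{eq:block}
\braket{A_-(x)|A_+(x)}=\exp\left(\frac\I L\sum_{t=1}^nf(\hat Ue^{\I x_t})+\Phi(x)\right).
\end{equation}
On a ball around $0\in\fs^B$,
\begin{equation}\label{eq:hadamard}
\Phi(x)=\sum_{j=1}^{B-p}\tr\big(c_j(x)\,\Delta^px_j\big)+O(\|x\|^{M+1}),
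\end{equation}
where the $c_j$ are smooth matrix-valued functions. The radius, the remainder and the derivative bounds are uniform in $\hat U$.
\end{theorem}

\begin{proof}
Follow each gate by $\hat U^\dagger$, so that it acts as $e^{\I x_t}$. We design the controls for sequences $x_t=x(t)$ with $x\in\cP$. The first $n$ gates will carry the signal. The remaining gates are divided into groups of $b$.

\emph{The correction schedule.} Put
\begin{equation}
\xi(s)=b\,x(n+bs),\qquad y(s)=\frac1b\sum_{i=1}^b\xi(s+i/b),\qquad g(y)=\prod_{i=1}^be^{\I\xi(i/b)/b}.
\end{equation}
The map $\xi\mapsto y$ commutes with shifts. In the monomial basis it is triangular with unit diagonal, and its entries are bounded uniformly in $b$. Its inverse is therefore uniformly bounded as well. It follows that $g$ is a source, and that $g(y^{[j]})$ is the product of gates $n+jb+1,\dots,n+(j+1)b$.

For complex $y$ we have $\|g(y)\|\le e^{C\|y\|}$. By Cauchy's estimate, the size of $g$ is at most some $\alpha\ge1$ that is independent of $n$ and $b$. Take the schedule of Lemma~\ref{lem:synth} for this $\alpha$, and let it be contained in $[0,K)$. Since $K$ does not depend on $n$ or $b$, we may set
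\begin{equation}
n=2\lceil K/\delta\rceil\,b,\qquad B=n+Kb .
\end{equation}
For large $b$ we have $n\ge p$ and $B+1\le(1+\delta)n$.

\emph{The signal.} Write $G(\hat U)=G_+-G_-$ in terms of its positive and negative parts. They have equal traces, at most $L$. The density matrices
\begin{equation}
\rho_\pm=\frac{G_\pm}L+\left(1-\frac{\tr G_\pm}L\right)\frac ID
\end{equation}
satisfy $\rho_+-\rho_-=G(\hat U)/L$. Choose purifications $\psi_\pm\in\cK$, and let $R_\pm=2\ket{\psi_\pm}\bra{\psi_\pm}-I$. Define
\begin{equation}
V_\pm=\prod_{t=1}^nR_\pm^t\,e^{\I x_t}R_\pm^t,\qquad
\overline V_\pm=\prod_{t=1}^ne^{\I(x_t+R_\pm x_tR_\pm)/2}.
\end{equation}
The first product can be run with the available gates. The second satisfies
\begin{equation}\label{eq:eigen}
\overline V_\pm\psi_\pm=\exp\Big(\I\sum_{t=1}^n\tr(\rho_\pm x_t)\Big)\psi_\pm .
\end{equation}

Let $b\to\infty$, so that $n/b$ stays fixed. For $y$ in the complex unit ball and $t\le n$, we have $x_t=O(1/b)$ and $\Delta x_t=O(1/b^2)$. Each consecutive pair of factors in $V_\pm$ thus differs from the corresponding pair in $\overline V_\pm$ by $O(1/b^2)$. There are $O(b)$ pairs, and all partial products and their inverses are bounded. Hence $\overline V_\pm V_\pm^{-1}=I+O(1/b)$ on this ball. The nonlinear part of the signal is
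\begin{equation}
r(y)=\sum_{t=1}^n\Big(f(\hat Ue^{\I x_t})-f(\hat U)-\tr\big(G(\hat U)x_t\big)\Big).
\end{equation}
Its Taylor coefficients in $y$ through degree $M$ are $O(n/b^2)=O(1/b)$.

\emph{The correction.} Choose $Z_+\in\fk$ of norm one with $Z_+\psi_+=\psi_+$. The jets
\begin{equation}
W_+=e^{\I r(y)Z_+/L}\,\overline V_+V_+^{-1},\qquad W_-=\overline V_-V_-^{-1}
\end{equation}
have size $O(1/b)$, uniformly in $\hat U$. Fix $b$ so large that their sizes are at most $\alpha$. In branch $\pm$, prepare $\psi_\pm$, run $V_\pm$, and then run the circuit for $W_\pm$ from Lemma~\ref{lem:synth}. In branch $+$, also apply the known phase $e^{\I nf(\hat U)/L}$.

For arbitrary small $x\in\fs^B$, define $\Phi$ by \eqref{eq:block} with $\Phi(0)=0$. The procedure has fixed length and unitary controls, so $\Phi$ is smooth with uniform bounds on a fixed ball. By \eqref{eq:eigen} and the choice of $W_\pm$, we have $\Phi(x)=O(\|x\|^{M+1})$ on polynomial sequences of degree less than $p$.

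For general $x$, let $\tilde x$ be the polynomial sequence that agrees with $x_1,\dots,x_p$. Then $x-\tilde x$ is a linear function of $\Delta^px_1,\dots,\Delta^px_{B-p}$. Integrating the derivative of $\Phi$ along the segment from $\tilde x$ to $x$ gives \eqref{eq:hadamard}.
\end{proof}

The two branches call the unknown gate at the same times. They can therefore be run in superposition by controlling only known operations, and global phases of the gates have no effect.

\section{Robust estimator against drift}

We now combine the blocks. Their fluctuation and their mean error are bounded separately, and the resulting phase rotation is then used for estimation.

\subsection{Modeling the random schedule}

Consider a stationary renewal process on $\mathbb Z$ whose gaps are independent and uniform on $\{B,B+1\}$. Its density is $\nu=1/(B+\frac12)$. Retain each renewal point $t$ independently with a prescribed probability $w_t$. Let $S_t$ indicate that $t$ is a retained point, so that $\E S_t=\nu w_t$.

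\begin{lemma}\label{lem:renewal}
There is a constant $C$, depending only on $B$, such that for all complex numbers $a_1,\dots,a_T$,
\begin{equation}
\E\max_{u\le T}\Big|\sum_{t=1}^u(S_t-\nu w_t)a_t\Big|\le C\Big(\sum_{t=1}^T|a_t|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The time since the last renewal is a finite irreducible Markov chain. It is aperiodic because $B$ and $B+1$ are coprime. Let $\mathcal F_t$ be the history of this chain and of the retention decisions through time $t$. Geometric convergence of the chain shows that
\begin{equation}
d_{t,k}=\E[S_t\mid\mathcal F_{t-k}]-\E[S_t\mid\mathcal F_{t-k-1}]
\end{equation}
satisfies $|d_{t,k}|\le Ce^{-ck}$ and $\sum_{k\ge0}d_{t,k}=S_t-\nu w_t$. For fixed $k$, the $d_{t,k}$ are martingale differences in $t$. Apply Doob's $L^2$ inequality to $\sum_td_{t,k}a_t$ and sum over $k$.
\end{proof}

\subsection{Converting the drifting gate into a static rotation}

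\begin{theorem}[Removal of drift]\label{thm:removal}
For every $\delta\in(0,\frac1{10})$ there is an integer $n$ with the following property. For every $\eta>0$ there are $\kappa\in(0,1]$ and $T_0$ such that, if $T\ge T_0$ and $Th^2\le\kappa$, then $T$ consecutive gates satisfying \eqref{eq:class} suffice to implement
\begin{equation}\label{eq:rotation}
\ket j\mapsto e^{\I jn\theta/L}\ket j,\qquad 0\le j\le J=\lfloor(1-6\delta)T/n\rfloor,
\end{equation}
with diamond-norm error at most $\eta$.
\end{theorem}

\begin{proof}
Take $n,B$ from Theorem~\ref{thm:block} with $p=4m$ and $M=12m$, and run Algorithm~\ref{alg}. Enlarging the drift class, we may assume $h=\sqrt{\kappa/T}$. Constants below do not depend on $\kappa$ or $T$. The notation $o(1)$ refers to $T\to\infty$ at fixed $\kappa$, uniformly over the drift.

\emph{The reference gates.} Epochs have length $\ell=\lfloor T^{1/(4m)}\rfloor$, and an incomplete last epoch is ignored. By Lemma~\ref{lem:diff}, the gate moves by $O(\ell h^{1/m})=O(1/\ell)$ within an epoch. Apply each of its first $\lceil\delta\ell\rceil$ gates to half of a maximally entangled state, and make a fixed informationally complete measurement. By Hoeffding's inequality, this determines the average Choi state within $\ell^{-1/3}$, except with probability $Ce^{-c\ell^{1/3}}$. Let $\hat U\in\overline\Omega$ have the Choi state closest to the estimate.

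The Choi map embeds $\SU(D)$ modulo its center. Thus, with probability $1-o(1)$, in every epoch we have
\begin{equation}\label{eq:small}
U_t=\zeta\,\hat Ue^{\I x_t},\qquad\|x_t\|\le C\ell^{-1/3},
\end{equation}
where the global phase $\zeta$ is constant within the epoch. Condition on measurement outcomes for which \eqref{eq:small} holds. They are independent of the random schedule.

\emph{The schedule.} Fix a smooth function $w:\mathbb R\to[0,1]$ supported in $[2\delta,1-\delta]$, with $\int w\ge1-4\delta$. In the epoch following time $t_0$, put $w_t=w((t-t_0)/\ell)$. A retained point $t$ starts a block on gates $t+1,\dots,t+B$. These blocks are disjoint. For large $T$ they lie within their epochs and avoid the gates used for the reference. The expected number of retained points is at least
\begin{equation}
\frac{(1-4\delta-o(1))T}{(1+\delta)n}\ge\frac{(1-5\delta-o(1))T}n .
\end{equation}
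By Lemma~\ref{lem:renewal} with $a_t=1$, there are at least $J$ of them with probability $1-o(1)$.

\emph{The error of one block.} For $w_t>0$, let $\Phi_t=\Phi(x_{t+1},\dots,x_{t+B})$, and otherwise let $\Phi_t=0$. Write $c_{j,t}=c_j(x_{t+1},\dots,x_{t+B})$. Since $\ell^{-(M+1)/3}=o(1/T)$, equations \eqref{eq:hadamard} and \eqref{eq:small} give, for $w_t>0$,
\begin{equation}\label{eq:phit}
\Phi_t=\sum_{j=1}^{B-p}\tr\big(c_{j,t}\,\Delta^{4m}x_{t+j}\big)+o(1/T).
\end{equation}
Within an epoch, $x_t$ and $c_{j,t}$ are smooth functions of finitely many consecutive gates. After extending these functions by a cutoff, we can apply Lemma~\ref{lem:diff}. Their differences of each fixed order $i\ge m$ are therefore $O(h)$. In particular, $|\Phi_t|\le Ch$ for large $T$.

\emph{The mean error.} We claim that, for large $T$,
\begin{equation}\label{eq:wc}
\|\Delta^{3m}(w_tc_{j,t})\|\le Ch .
\end{equation}
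Expand by the discrete Leibniz rule. A term with at least $m$ differences on $c_{j,t}$ is $O(h)$. Every other term has at least $2m+1$ differences on $w_t$, and is $O(\ell^{-2m-1})=o(h)$. This proves the claim.

Multiply \eqref{eq:phit} by $w_t$, sum over $t\le u$, and sum by parts $3m$ times within each epoch. Each resulting summand is a product of a shift of $\Delta^{3m}(w_tc_{j,t})$ and a shift of $\Delta^mx_t$. By \eqref{eq:wc} it is $O(h^2)$. Complete epochs have no boundary terms, because $w_t$ vanishes near their ends. At $t=u$ there are $O(1)$ boundary terms. Each contains a difference of $x$ of order at least $m$, and so is $O(h)$. Hence
\begin{equation}
\max_u\Big|\sum_{t\le u}w_t\Phi_t\Big|\le C(Th^2+h)+o(1)=C\kappa+o(1).
\end{equation}
Let $\Xi=\max_u|\sum_{t\le u}S_t\Phi_t|$. Lemma~\ref{lem:renewal} with $a_t=\Phi_t$ now gives
\begin{equation}\label{eq:xi}
\E\,\Xi\le C\kappa+Ch\sqrt T+o(1)\le C\sqrt\kappa+o(1).
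\end{equation}

\emph{The channel on the counter.} Fix a schedule with at least $J$ retained points $t_1<t_2<\cdots$. Including the discarded work registers, the algorithm is the isometry
\begin{equation}
\ket j\mapsto\ket j\otimes E_j,\qquad E_j=\bigotimes_{i\le j}A_+^{(i)}\otimes\bigotimes_{j<i\le J}A_-^{(i)},
\end{equation}
where $A_\pm^{(i)}$ are the outputs of block $i$. Since $f(U_t)=\theta$, equation \eqref{eq:block} gives
\begin{equation}
\braket{E_0|E_j}=\exp\Big(\I jn\theta/L+\sum_{i\le j}\Phi_{t_i}\Big).
\end{equation}
Thus $\|E_j-e^{\I jn\theta/L}E_0\|\le C\sqrt\Xi$ for every $j$. The channel on the counter is then within $C\sqrt\Xi$ of \eqref{eq:rotation} in diamond norm. Averaging, and using \eqref{eq:xi}, gives an error of at most $C\kappa^{1/4}+o(1)$. Choose $\kappa$ small and then $T_0$ large.
\end{proof}

\subsection{Statistical estimator attaining the exact constant}

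Theorem~\ref{thm:removal} and (P1) give the correct error distribution up to a small failure probability. To control the mean-square error, we combine them with a preliminary estimate that has light tails.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:exact} and~\ref{thm:threshold}]
Fix $\delta\in(0,\frac1{10})$, take $n$ from Theorem~\ref{thm:removal}, and put $\omega=n\theta/L$. We take $Nh^2$ small enough and $N$ large enough for both uses of that theorem below. For a fixed drift sequence, runs on disjoint time intervals with fresh randomness are independent.

\emph{A preliminary estimate.} Tomography on the first $\lfloor N^{1/(4m)}\rfloor$ gates, as above, gives a bounded real estimate $\omega_{-1}$. It is within $\pi/4$ of $\omega$, except with probability $N^{-5}$.

We refine it by robust phase estimation \cite{Higgins,KLY}. At level $i=0,\dots,i_*$, apply Theorem~\ref{thm:removal} with error $1/10$ to $(\ket0+\ket{2^i})/\sqrt2$. One run costs $O(2^i)$ gates. The means of the two quadratures are within $1/10$ of $\cos(2^i\omega)$ and $\sin(2^i\omega)$. By Hoeffding's inequality, $O(i_*-i+1)$ runs determine $2^i\omega$ modulo $2\pi$ within $\pi/4$, except with probability $2^{-5(i_*-i+1)}$. Let $\omega_i$ be the value consistent with the measured angle that is closest to $\omega_{i-1}$.

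We always have $|\omega_i-\omega_{i-1}|\le\pi2^{-i}$. Until the first failure, induction gives $|\omega_i-\omega|\le\frac\pi42^{-i}$. If the first failure is at level $i$, the final error is therefore $O(2^{-i})$. Hence
\begin{equation}
\E(\omega_{i_*}-\omega)^4\le C\Big(2^{-4i_*}+\sum_{i=0}^{i_*}2^{-4i}2^{-5(i_*-i)}+N^{-5}\Big).
\end{equation}
The levels cost $O(2^{i_*})$ gates in total. Take the largest $i_*$ for which the whole preliminary stage uses at most $\delta N$ gates. Then $\hat\theta_0=L\omega_{i_*}/n$ satisfies
\begin{equation}\label{eq:fourth}
\E(\hat\theta_0-\theta)^4\le C_\delta N^{-4}.
\end{equation}

\emph{The final estimate.} Apply Theorem~\ref{thm:removal} with error $\eta$ to the remaining gates, and use the state and measurement of (P1). For large $N$ we have $J\ge(1-7\delta)N/n$. Among the values of $\theta$ consistent with the measured phase, take the one closest to $\hat\theta_0$. Let $\hat\theta$ be its projection onto $[\hat\theta_0-\Gamma/N,\hat\theta_0+\Gamma/N]$, where $\Gamma$ is a constant.

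If $|\hat\theta_0-\theta|\le\Gamma/N$ and $N$ is large, then $|\hat\theta-\theta|\le\min\{L|e|/n,\,2\Gamma/N\}$, where $e$ is the phase error. Otherwise, $|\hat\theta-\theta|\le2|\hat\theta_0-\theta|$. Since $e^2=(1+o(1))\,4\sin^2(e/2)$ as $e\to0$, (P1) and \eqref{eq:fourth} give
\begin{equation}
N^2\,\E(\hat\theta-\theta)^2\le\frac{\pi^2L^2}{(1-7\delta)^2}+4\Gamma^2\eta+\frac{4C_\delta}{\Gamma^2}+o(1).
\end{equation}
The constant $C_\delta$ does not depend on $\eta$. Choose $\delta$ small, then $\Gamma$ large, and then $\eta$ small. This proves the upper bound in Theorem~\ref{thm:exact}.

For Theorem~\ref{thm:threshold}, take $\kappa,N_0$ for $\varepsilon=1$, and use only $N'=\min\{N,\lfloor\kappa/h^2\rfloor\}$ gates. If $N'\ge N_0$, the error is $O(1/N')=O(1/N+h^2)$. Otherwise $1/N+h^2$ is bounded below, and the bound holds because $f$ is bounded.
\end{proof}

\section{Lower bounding the performance of quantum metrology under drift}

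\subsection{The static limit}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Fix $L'\in(0,L)$ and choose $U\in\Omega$ with $\frac12\|G(U)\|_1>L'$. Let $H$ be the traceless part of the projector onto the positive eigenspace of $G(U)$. Its extreme eigenvalues differ by one, and $\tr(G(U)H)>L'$. On a fixed small interval, $s\mapsto f(Ue^{\I sH})$ therefore has slope at least $L'$.

The constant sequences $Ue^{\I sH}$ satisfy \eqref{eq:class} for every $h$. Projecting $\hat\theta$ onto the range of this map and inverting it gives an estimate of $s$ with error at most $|\hat\theta-\theta|/L'$. By (P2), $N\Risk(N,h)\ge\pi L'-o(1)$, uniformly in $h$. Let $L'\to L$.
\end{proof}

Since $\Risk$ is nonincreasing in $N$, it also follows that $\Risk(N,h)\ge c/N$ for all $N$.

\subsection{The threshold for arbitrary strategies}

The remaining bounds use one geometric fact. The direction in which $f$ increases cannot remain fixed along a level set. Drift can therefore make the generator of a change in $\theta$ average to zero.

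\begin{lemma}\label{lem:curve}
There is a smooth curve $\gamma$ in $\Omega$ along which $f$ is constant, such that $G_0=G(\gamma(0))$ and $G_1=\frac{\mathrm d}{\mathrm du}G(\gamma(u))|_{u=0}$ are linearly independent.
\end{lemma}

\begin{proof}
Choose $U\in\Omega$ with $G_0=G(U)\ne0$. Near $U$, the level set is a hypersurface with tangent directions $\mathfrak t=\{H\in\fs:\tr(G_0H)=0\}$. Suppose that the derivative of $G$ in every tangent direction is a multiple of $G_0$. Let $\partial_H$ denote the left-invariant derivative in direction $H$. Then $\partial_H\partial_{H'}f(U)=0$ for all $H,H'\in\mathfrak t$. Antisymmetrizing gives $\tr(G_0[H,H'])=0$.

Thus $\I[G_0,H]$ is orthogonal to $\mathfrak t$ for every $H\in\mathfrak t$. It is also orthogonal to $G_0$, so it vanishes. Hence $G_0$ commutes with all of $\fs$. Being traceless, it is zero, which is a contradiction.
\end{proof}

Let $\theta$ be the value of $f$ on $\gamma$. We will couple two random sequences satisfying \eqref{eq:class}, with parameter values $\theta$ and $\theta+s$. Purify the strategy, and let $\psi,\psi'$ be its final states. Then
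\begin{equation}\label{eq:lecam}
\big|\E\braket{\psi|\psi'}-1\big|\le\tfrac14\quad\Longrightarrow\quad\text{the worst-case error is at least }|s|/5 .
\end{equation}
Indeed, the averaged states have root fidelity at least $3/4$, and so trace distance less than $2/3$. Under one of the two ensembles, any estimator then errs by at least $|s|/2$ with probability at least $1/6$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:threshold}]
Choose $H\in\fs$ with $\tr(G_0H)=0$ and $\tr(G_1H)=1$. For small $u,a>0$, put $Y=aH+vG_0$, and choose $v$ so that
\begin{equation}\label{eq:match}
f\big(\gamma(u)e^{\I Y}\big)=f\big(\gamma(-u)e^{-\I Y}\big).
\end{equation}
At $u=a=v=0$, the difference of the two sides has $v$-derivative $2\tr G_0^2\neq0$ and $a$-derivative $0$. The implicit function theorem gives a smooth solution with $v(u,0)=0$ and $\partial_av(0,0)=0$. Thus $v=O(a(u+a))$. Write the common value in \eqref{eq:match} as $\theta+s$. Averaging the two sides gives
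\begin{equation}
s=\tfrac12\tr\Big(\big(G(\gamma(u))-G(\gamma(-u))\big)Y\Big)+O(a^2)=ua+O(u^2a+a^2).
\end{equation}
Take $u=c_0h$ and $a=c_0\min\{u,N^{-1/2}\}$ with $c_0$ a small constant. Then $s\ge ua/2$.

For independent uniform signs $\sigma_t$, let
\begin{equation}
U_t=\gamma(\sigma_tu),\qquad U_t'=\gamma(\sigma_tu)\,e^{\I\sigma_tY}.
\end{equation}
All these gates are within $O(c_0h)$ of $\gamma(0)$, so both sequences satisfy \eqref{eq:class}. The two states just before gate $t$ are independent of $\sigma_t$, and
\begin{equation}
\E\,U_t^\dagger U_t'=\cos Y=I+O(a^2).
\end{equation}
Each gate therefore changes the expected overlap by $O(a^2)$, while the known controls preserve it. The total change is $O(Na^2)\le1/4$. By \eqref{eq:lecam}, $\Risk(N,h)\ge c\min\{h^2,h/\sqrt N\}$.

If $Nh^2\ge1$, this minimum is $h/\sqrt N$. Otherwise $h/\sqrt N\le1/N$. Combining with the static bound completes the proof.
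\end{proof}

\subsection{Strategies with few rounds}

In the preceding proof, the mean generator vanishes even when conditioned on the past. Against a parallel strategy it is enough for the unconditional mean to vanish, and smooth drift can achieve this.

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
By Lemma~\ref{lem:curve}, fix $u_*>0$ so that $G(\gamma(u))\ne0$ for $|u|\le u_*$ and the two matrices $G(\gamma(\pm u_*))$ are linearly independent. Let $\beta\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\beta(z-j)=1$. Put $\tau'=C_0\tau$ for a large constant $C_0$. For independent uniform signs $\sigma_j$ and real $t$, define
\begin{equation}
u_t=u_*\sum_j\sigma_j\,\beta(t/\tau'-j).
\end{equation}
At most two signs enter $u_t$. Each of the values $\pm u_*$ thus has probability at least $1/4$.

Let $\Pi(u)$ be the orthogonal projection of $\fs$ onto $G(\gamma(u))^\perp$, and let $F(u)=G(\gamma(u))/\tr G(\gamma(u))^2$. Then
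\begin{equation}
\E\,\Pi(u_t)\succeq\tfrac14\big(\Pi(u_*)+\Pi(-u_*)\big)\succ0 .
\end{equation}
We may therefore define
\begin{equation}
H_t=F(u_t)-\Pi(u_t)\big(\E\,\Pi(u_t)\big)^{-1}\E F(u_t).
\end{equation}
These matrices are uniformly bounded, and they satisfy $\tr(G(\gamma(u_t))H_t)=1$ and $\E H_t=0$. For small $s$, the implicit function theorem gives $\lambda_t=s+O(s^2)$ such that, with $Y_t=\lambda_tH_t$, the gates
\begin{equation}
U_t=\gamma(u_t),\qquad U_t'=\gamma(u_t)e^{\I Y_t}
\end{equation}
have parameter values $\theta$ and $\theta+s$. The expectations defining $H_t$ are smooth periodic functions of $t/\tau'$. Hence both gate sequences are smooth functions of $t/\tau'$, with derivative bounds independent of the signs and of $s$. Their $m$-th differences are $O(\tau'^{-m})$, which is at most $h$ when $C_0$ is large.

We have $\|Y_t\|=O(s)$ and $\|\E Y_t\|=O(s^2)$. Gates at times separated by at least $2\tau'$ depend on disjoint sets of signs. Consider a batch of $N_i$ gates. It inserts $\bigotimes_te^{\I Y_t}$ into the overlap. Omitting the first $\lceil2\tau'\rceil$ factors, or all of them if there are fewer, changes the overlap by $O(s\tau)$.

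Let $Y$ be the sum of the remaining $Y_t$, each acting on its own register. It is independent of the two states entering the batch, and
\begin{equation}
\|\E Y\|\le Cs^2N_i,\qquad\|\E Y^2\|\le C\big(s^2N_i\tau+s^4N_i^2\big).
\end{equation}
The scalar inequality $|e^{\I z}-1-\I z|\le z^2/2$ gives
\begin{equation}
\big|\bra\psi(e^{\I Y}-I-\I Y)\ket{\psi'}\big|\le\tfrac12\|Y\psi\|\,\|Y\psi'\| .
\end{equation}
By the Cauchy--Schwarz inequality, $\|\E e^{\I Y}-I\|\le\|\E Y\|+\frac12\|\E Y^2\|$. Summing over the $k$ batches, we obtain
\begin{equation}
\big|\E\braket{\psi|\psi'}-1\big|\le C\big(ks\tau+s^2N\tau+s^4N^2\big).
\end{equation}
This is at most $1/4$ when $s$ is a small constant times $\min\{(N\tau)^{-1/2},(k\tau)^{-1}\}$. The theorem follows from \eqref{eq:lecam}.
\end{proof}

\subsection{Drift of given smoothness}\label{sec:holder}

Fix $r>0$ and let $\tau\ge1$. Replace the difference bound in Problem~\ref{prob} by the condition $U_t=U(t/\tau)$, where $U$ is a matrix-valued function with H\"older seminorm of order $r$ at most one.

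\begin{corollary}[Duration of Heisenberg scaling]
For this class, the minimax error is $O(1/N)$ if and only if $N=O(\tau^{2r})$. It is asymptotic to $\pi L/N$ when $N\to\infty$ and $N=o(\tau^{2r})$. A parallel strategy can have error $O(1/N)$ only if $N=O(\tau)$.
\end{corollary}

\begin{proof}
With $m=\lceil r\rceil$ we have $\|\Delta^mU_t\|\le\tau^{-r}$, so the upper bounds apply with $h=\tau^{-r}$. It remains to check that the sequences used in the lower bounds belong to the class. This is clear for constant sequences.

The sequences in the proof of Theorem~\ref{thm:threshold} stay within $O(h)$ of a constant. Interpolating their deviations by disjoint smooth bumps of width $1/\tau$ gives seminorm $O(h\tau^r)$. They therefore belong to the class when $h$ is a small constant times $\tau^{-r}$. The sequences in the proof of Theorem~\ref{thm:rounds} have seminorm $O(C_0^{-r})$, and belong to the class when $C_0$ is large.
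\end{proof}

\end{document}
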